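# k-Best Max-margin Learning against the k-th Largest Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cumulative loss bound of Mančev and Todorović for the restricted k-best passive-aggressive algorithm charges a competing vector $\mathbf u$ for up to $k$ hinge losses per example, so it weakens as $k$ grows. We first sharpen this bound for the same algorithm under the same conditions. Our main result then reverses the role of $k$. If a randomized learner outputs $k$ sequences and is judged by the best one, it suffices to charge $\mathbf u$ for its $k$-th largest hinge loss alone. For metric costs with non-zero values in $[1,C]$, the expected cumulative squared loss is at most $1+\varepsilon$ times the sum of these hinge losses, capped at $C$ and squared, plus $O_\varepsilon(\|\mathbf u\|^2\log 2k\,\log 2C)$. The last term is independent of the number of examples, the dimension and the size of the output space, and it is optimal up to a constant factor for every $k\ge2$. For the 0-1 cost and separable data we also find the exact leading constant. The list learners are not polynomial-time algorithms.

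**Keywords:** structured learning, sequence labeling, k-best approach, online learning, cumulative loss bound

## 1. Introduction

In sequence labeling a learner assigns a label to every position of an input, and so chooses among exponentially many outputs. The k-best approach keeps only $k$ of them. Such a list serves as a set of constraints during training, and it is often also the output of the system, passed on to a reranker or to a user.

Mančev and Todorović [1] analyzed a k-best passive-aggressive algorithm and noted the lack of a theory for the influence of $k$. Let $h_n^1(\mathbf u)\ge h_n^2(\mathbf u)\ge\dots$ be the hinge losses of a vector $\mathbf u$ on the outputs of the $n$th example, and let $C$ bound the cost. Their main theorem bounds the cumulative squared prediction loss by a quantity that can be as large as

$$\|\mathbf u\|^2+2C\sum_n\big(h_n^1(\mathbf u)+\dots+h_n^k(\mathbf u)\big).$$

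This guarantee is best at $k=1$. We look for one that improves with $k$. The natural target is the last term $h_n^k(\mathbf u)$ alone, which vanishes whenever fewer than $k$ outputs violate the margin, however badly they do so. The difficulty is that $h_n^k$ is not convex for $k\ge2$.

Our contributions are:

- A sharper form of the theorem of [1], for the same algorithm, in which the leading coefficient $2C$ becomes $C$ (Theorem 1).
- A list learner whose bound contains only $h_n^k$ and has no dependence on the dimension or the number of outputs (Theorem 2, the main result).
- A k-best perceptron for the 0-1 cost with at most $(\frac12+o(1))\|\mathbf u\|^2\ln k$ expected mistakes when all $h_n^k(\mathbf u)$ vanish (Theorem 3).
- Matching lower bounds. In particular, the product of logarithms in Theorem 2 is necessary for every $k\ge 2$ (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 contains the algorithms and their bounds. Section 5 discusses optimality and running time, and Section 6 concludes.

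## 2. Related work

Crammer et al. [2] introduced the passive-aggressive (PA) algorithm and proved the bound $\|\mathbf u\|^2+2C\sum_n h_n^1(\mathbf u)$. McDonald et al. [3] trained parsers on $k$ constraints at a time, and [1] extended the bound of [2] to sequential k-best updates. The primal-dual analysis of Shalev-Shwartz and Singer [4] shows that more aggressive updates which share one slack variable keep the guarantee of the simple update. Orabona et al. [5] proved that binary PA satisfies the perceptron bound. Section 4.1 carries these two observations over to cost-sensitive k-best updates.

Later work uses randomized decoding. Van der Hoeven [6] and Sakaue et al. [7, 8] bound the cumulative cost by a surrogate loss of the competitor plus a term that does not grow with the number of examples. Their surrogates are convex. Lapin et al. [9] identify the $k$-th largest hinge loss as the direct surrogate for lists, but replace it with a convex upper bound. The averaged sum loss [10] is a related construction for structured outputs.

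The closest result on online lists is due to Moran et al. [11]. They characterize list learnability for the 0-1 cost and leave weighted and continuous losses open. In our normalization, their multiclass list perceptron makes at most $k(k+1)\|\mathbf u\|^2/2$ mistakes. It is deterministic and efficient, but it requires both that $h_n^k(\mathbf u)=0$ and that $\mathbf u$ rank the true label first. Their agnostic bound grows with the number of examples and the number of labels. For another non-convex class, bounded ReLU networks, Doron-Arad et al. [12] bound the realizable cumulative squared loss with a polylogarithmic dependence on the dimension.

The proof of Theorem 2 builds on several known ideas: minimax duality for online learning [13], charging loss to information gain [14], Gaussian perturbation of a large-margin classifier [15], and mutual information at several scales [16]. Lemma 1 adapts the sensitivity bound for clustering of Langberg and Schulman [17], and the exchangeability step in Lemma 2 is a sampling argument as in [18]. The weighted copies of a learner in Section 4.3 follow Auer and Long [19].

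## 3. Online structured classification

Examples $(x^n,y^n)$, $n=1,\dots,N$, arrive one at a time. An input $x$ has a finite output set $\mathcal Y(x)$, feature vectors $\mathbf F(x,y)\in\mathbb R^d$ and a non-negative cost $L$ with $L(y,y)=0$. All of these are known before the prediction is made. Put

$$\Delta\mathbf F_n(z)=\mathbf F(x^n,y^n)-\mathbf F(x^n,z),\qquad \ell_n(\mathbf w,z)=L(y^n,z)-\mathbf w^{\mathsf T}\Delta\mathbf F_n(z).$$

The prediction $\hat y_{\mathbf w}$ maximizes the score $\mathbf w^{\mathsf T}\mathbf F(x^n,\cdot)$. As in [1, 2], we assume

$$\|\Delta\mathbf F_n(z)\|\le1,\qquad L(y^n,z)\le C. \tag{1}$$

Let $h_n^k(\mathbf u)$ be the $k$-th largest of the numbers $[\ell_n(\mathbf u,z)]_+$, $z\in\mathcal Y(x^n)$, where $[a]_+=\max\{a,0\}$. The $k$-th largest of fewer than $k$ numbers is taken to be zero. Thus $h_n^1$ is the usual structured hinge loss. We say that $\mathbf u$ *k-separates* the examples if $h_n^k(\mathbf u)=0$ for all $n$.

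A *list* is a set $B\subseteq\mathcal Y(x)$ with $1\le|B|\le k$, and its cost is $L(y,B)=\min_{z\in B}L(y,z)$. A list learner draws a list $B_n$ after seeing $x^n$ and then receives $y^n$. In the bounds below the examples are arbitrary but fixed, and expectations refer to the learner's randomness.

We call $y$ *admissible* if $\|\mathbf F(x,y)-\mathbf F(x,z)\|\le1$ for all $z\in\mathcal Y(x)$. By (1), the true output is always admissible.

## 4. k-best extensions

### 4.1. k-best passive-aggressive algorithms

The k-best PA algorithm [1] starts from $\mathbf w=\mathbf 0$. On each example it finds the $k$ outputs with the largest $\ell_n(\mathbf w,\cdot)$ and visits them in turn, updating whenever the current loss is positive. We number all updates consecutively by $t$. If update $t$ uses the output $z_t$ of example $n=n(t)$, then

$$\mathbf w_{t+1}=\mathbf w_t+\delta_t\mathbf a_t,\qquad \mathbf a_t=\Delta\mathbf F_n(z_t),\qquad \delta_t=\min\{\ell_t/\|\mathbf a_t\|^2,\,C\},$$

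where $\ell_t=\ell_n(\mathbf w_t,z_t)>0$, and $\delta_t=C$ if $\mathbf a_t=\mathbf 0$. Call the update *dominant* if $\ell_t\ge\ell_n(\mathbf w_t,\hat y_{\mathbf w_t})$. The restricted algorithm (RPA) performs only dominant updates. Define

$$Q=\sum_{t\text{ dominant}}L(y^{n(t)},\hat y_{\mathbf w_t})^2,\qquad H=\sum_t\delta_t\,[\ell_{n(t)}(\mathbf u,z_t)]_+ .$$

Theorem 1 of [1] states that RPA satisfies

$$Q\le\|\mathbf u\|^2+2C\sum_t[\ell_{n(t)}(\mathbf u,z_t)]_+ . \tag{2}$$

The positive part is not written in [1], but the proof there requires it.

**Theorem 1.** *Suppose that (1) holds for the outputs used in updates. Then, for every $\mathbf u$, both k-best RPA and k-best PA satisfy*

$$Q\le H+\|\mathbf u\|\sqrt Q,\qquad\text{and hence}\qquad Q\le H+\|\mathbf u\|\sqrt H+\|\mathbf u\|^2. \tag{3}$$

*Proof.* Write $c_t=L(y^{n(t)},z_t)$ and $L_t=L(y^{n(t)},\hat y_{\mathbf w_t})$. Since $\hat y_{\mathbf w_t}$ has the highest score, a dominant update has $\ell_t\ge L_t$ and $c_t\ge L_t$. By (1) it also has $\delta_t\ge\min\{\ell_t,C\}\ge L_t$. Therefore $V=\sum_t\delta_tc_t\ge Q$ and $\sum_t\delta_t\ell_t\ge Q$.

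Because $\delta_t\|\mathbf a_t\|^2\le\ell_t$, the final vector $\mathbf w$ satisfies

$$\|\mathbf w\|^2=\sum_t\big(2\delta_t(c_t-\ell_t)+\delta_t^2\|\mathbf a_t\|^2\big)\le2V-Q,\qquad \mathbf u^{\mathsf T}\mathbf w\ge V-H.$$

For $\lambda\ge1$, expanding $\|\mathbf w-\lambda\mathbf u\|^2\ge0$ gives

$$(2\lambda-1)Q\le(2\lambda-2)V+Q\le\lambda^2\|\mathbf u\|^2+2\lambda H.$$

If $Q\le\|\mathbf u\|^2$, the first claim is immediate. Otherwise take $\lambda=\sqrt Q/\|\mathbf u\|$, or let $\lambda\to\infty$ when $\mathbf u=\mathbf 0$. The first claim implies $\sqrt Q\le\|\mathbf u\|+\sqrt H$, which gives the second. ∎

Since $\|\mathbf u\|\sqrt Q\le(\|\mathbf u\|^2+Q)/2$ and $\delta_t\le C$, inequality (3) implies (2).

**Corollary 1.** *Let k-best PA visit each list in decreasing order of loss, and shorten the steps after the first so that the steps on one example sum to at most $C$. Let $\hat y^n$ be its prediction before the updates on example $n$. Then (3) holds with $Q=\sum_nL(y^n,\hat y^n)^2$ and $H=C\sum_nh_n^1(\mathbf u)$.*

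*Proof.* If $L(y^n,\hat y^n)>0$, the first output of the list causes a dominant update. Count only these updates in $Q$. For all others, the proof above uses only $\delta_t\ge0$ and $\delta_t\|\mathbf a_t\|^2\le\ell_t$. ∎

### 4.2. k-best lists and the k-th largest hinge loss

No single prediction can compete with $h_n^2$. Indeed, with two outputs and random labels $h_n^2$ is always zero, while every learner errs half of the time. A whole list, however, can compete with $h_n^k$.

In this subsection $L$ is a metric on each $\mathcal Y(x)$ with non-zero values in $[1,C]$. The Hamming distance on sequences of length at most $C$ is an example. Fix $\varepsilon\in(0,1]$ and set

$$\eta=\frac\varepsilon{16},\quad m=\Big\lceil\frac{10k^2}\eta\Big\rceil,\quad \beta=\frac\eta{10k},\quad \sigma^2=\frac{\eta^2}{2\ln(m/\beta)},\quad \Gamma=\frac{(1+2\ln C)\ln(m/\beta)}{\eta^3}.$$

Let $\mu$ be a finitely supported distribution on $\mathbb R^d$. Let $\mathbf v\sim\mu$, and let $\mathbf g$ be an independent standard Gaussian vector. With $\tau_t=\max\{1,t\}$, define

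$$Z_t=\mathbf v+\sigma\tau_t\,\mathbf g,\qquad \mathcal I(\mu)=\frac1\eta\int_0^C2t\,I(\mathbf v;Z_t)\,dt,$$

where $I$ is mutual information in nats. This information is at most the mean Kullback–Leibler divergence of the law of $Z_t$ given $\mathbf v$ from the law of $\sigma\tau_t\mathbf g$, which is $\mathbb E\|\mathbf v\|^2/(2\sigma^2\tau_t^2)$. Since $\int_0^Ct\,\tau_t^{-2}dt=\frac12+\ln C$, we get $0\le\mathcal I(\mu)\le\Gamma\,\mathbb E\|\mathbf v\|^2$.

For a function $G$ with $G(\mathbf v)\ge\Gamma\|\mathbf v\|^2$, define the potential

$$\Phi(G)=\sup_\mu\big\{\mathcal I(\mu)-\mathbb E_\mu G(\mathbf v)\big\}.$$

The preceding estimate and the choice of a point mass give

$$-G(\mathbf u)\le\Phi(G)\le0\qquad\text{for every }\mathbf u. \tag{4}$$

Now fix an input $x$ and omit it from the notation. For $P\subseteq\mathcal Y$, let $h_P(\mathbf v,y)$ be the $k$-th largest of

$$\big[L(y,z)-\mathbf v^{\mathsf T}(\mathbf F(y)-\mathbf F(z))\big]_+,\qquad z\in P.$$

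Put $f_y(\mathbf v)=\min\{h_{\mathcal Y}(\mathbf v,y),C\}^2$. Clearly $h_P\le h_{\mathcal Y}$, and

$$|h_P(\mathbf v,y)-h_P(\mathbf v',y)|\le\max_{z\in P}\big|(\mathbf v-\mathbf v')^{\mathsf T}(\mathbf F(y)-\mathbf F(z))\big|. \tag{5}$$

The learner chooses its list so that the drop of the potential pays for the loss, whichever output turns out to be true.

> **Algorithm 1: k-best list learner**
>
> **Input:** $k$, $C$, $\varepsilon$. Set $G_0(\mathbf v)=\Gamma\|\mathbf v\|^2$.
>
> For $n=1,2,\dots$
> 1. Receive $x^n$. For each admissible $y$, let $D_n(y)=\Phi(G_{n-1})-\Phi(G_{n-1}+f_y)$.
> 2. Find a distribution $q_n$ on lists that minimizes $\max_y\{\mathbb E_{B\sim q_n}L(y,B)^2-(1+\varepsilon)D_n(y)\}$, with $y$ ranging over admissible outputs.
> 3. Output $B_n\sim q_n$, receive $y^n$, and set $G_n=G_{n-1}+f_{y^n}$.

For a distribution $p$ on outputs, let $R(p)=\min_B\mathbb E_{y\sim p}L(y,B)^2$. The first lemma caps the costs without lowering this minimum. It makes all later error terms proportional to $R(p)$, so that they do not accumulate with $N$.

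**Lemma 1.** *If $R=R(p)>0$, there is a positive function $\theta$ on the support of $p$ such that*

$$\mathbb E\,\theta(y)^2\le10kR\qquad\text{and}\qquad\mathbb E\min\{L(y,B),\theta(y)\}^2\ge R\quad\text{for every list }B.$$

*Proof.* Take an optimal list, and assign to each $y$ a nearest element $b(y)$ of it. Let $\pi(y)$ be the probability of the cluster $\{y':b(y')=b(y)\}$, and define

$$\theta(y)^2=2L(y,b(y))^2+8R/\pi(y).$$

There are at most $k$ clusters, so $\mathbb E\,\theta^2\le2R+8kR\le10kR$.

Let $B$ be any list and let $c=\mathbb E L(y,B)^2\ge R$. For $y'$ in the cluster of $y$, the triangle inequality gives $L(b(y),B)^2\le2L(y',b(y'))^2+2L(y',B)^2$. Summing over the cluster with weights $p(y')$ yields $\pi(y)L(b(y),B)^2\le2R+2c\le4c$. Hence

$$L(y,B)^2\le2L(y,b(y))^2+8c/\pi(y).$$

As $R/c\le1$, it follows that $(R/c)L(y,B)^2\le\min\{L(y,B),\theta(y)\}^2$. Taking expectations finishes the proof. ∎

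The next lemma is the central step. If no list predicts $y$ well, then either $\mathbf v$ has a large $k$-th hinge loss, or $y$ carries information about a noisy copy of $\mathbf v$.

**Lemma 2.** *Let $(\mathbf v,y)$ be a finitely supported random pair, independent of $\mathbf g$, where $y$ is admissible and has law $p$. Then*

$$R(p)\le(1+\varepsilon)\big(\mathbb E f_y(\mathbf v)+\mathcal J\big),\qquad\text{where}\quad \mathcal J=\frac1\eta\int_0^C2t\,I(y;Z_t)\,dt.$$

*Proof.* Assume $R=R(p)>0$. Take $\theta$ from Lemma 1, and put $\Theta=\mathbb E\,\theta(y)^2$ and $\nu(y)=p(y)\theta(y)^2/\Theta$. Let $P$ be the set of values of $m$ independent draws from $\nu$, and let $\mathbf v'$ have the law of $\mathbf v$. Take $P$, $\mathbf v'$, $\mathbf g$ and $(\mathbf v,y)$ mutually independent.

*Step 1: a list that does not depend on $y$.* Order all outputs by decreasing score under $\mathbf v'$, breaking ties by a fixed rule. Let $B$ consist of the first $k$ elements of $P$, or of all of $P$ if $|P|<k$. Let $X$ be the event that $y\notin P$ and $y$ is among the first $k$ elements of $P\cup\{y\}$.

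Among $m+1$ independent draws from $\nu$, at most $k$ have a value that occurs only once and is among the first $k$ values drawn. By symmetry, the last draw has this property with probability at most $k/(m+1)$. Therefore

$$\mathbb E\big[\theta(y)^2\mathbf 1_X\big]\le\frac{k\Theta}{m+1}\le\eta R.$$

Outside $X$, either $y\in B$, or $B$ consists of $k$ elements of $P$ that score at least as high as $y$. In both cases $L(y,B)\le h_P(\mathbf v',y)$. Also, $L(y,B)>t\ge0$ implies $L(y,B)\ge\tau_t$, because non-zero costs are at least one. Since $B$ is independent of $y$, Lemma 1 gives

$$(1-\eta)R\le\int_0^C2t\,a(t)\,dt,\qquad a(t)=\Pr\big(\theta(y)>t,\ h_P(\mathbf v',y)\ge\tau_t\big). \tag{6}$$

*Step 2: a test for dependence.* Fix $t$. Say that a triple $(\mathbf w,y,P)$ *passes* if $\theta(y)>t$ and $h_P(\mathbf w,y)>(1-\eta)\tau_t$. Let $r_0$ be the probability that $(\mathbf v'+\sigma\tau_t\mathbf g,y,P)$ passes, and $r_1$ the probability that $(Z_t,y,P)$ passes.

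Condition on everything except $\mathbf g$. Since $y$ is admissible and $|P|\le m$,

$$\Pr\Big(\max_{z\in P}\sigma\big|\mathbf g^{\mathsf T}(\mathbf F(y)-\mathbf F(z))\big|\ge\eta\Big)\le m\,e^{-\eta^2/(2\sigma^2)}=\beta.$$

Outside this event the noise changes $h_P$ by less than $\eta\tau_t$, by (5). Consequently

$$r_0\ge(1-\beta)a(t),\qquad r_1\le\Pr\big(h_{\mathcal Y}(\mathbf v,y)>(1-2\eta)t\big)+\beta\Pr(\theta(y)>t). \tag{7}$$

The divergence of the law of the second triple from the law of the first is exactly $I(y;Z_t)$. The Donsker–Varadhan inequality states that $\mathbb E_1\psi\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ln\mathbb E_0e^\psi$ for bounded $\psi$. Taking $\psi$ to be $-\eta$ times the indicator of passing, we obtain

$$-\eta r_1\le I(y;Z_t)+\ln\big(1-(1-e^{-\eta})r_0\big)\le I(y;Z_t)-\frac{\eta}{1+\eta}\,r_0. \tag{8}$$

*Step 3: integration over scales.* By (8), $r_0/(1+\eta)\le r_1+I(y;Z_t)/\eta$. Insert (7), integrate against $2t\,dt$ over $[0,C]$, and use (6):

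$$\frac{(1-\beta)(1-\eta)}{1+\eta}\,R\le\frac{\mathbb Ef_y(\mathbf v)}{(1-2\eta)^2}+\beta\Theta+\mathcal J.$$

The left side is at least $(1-3\eta)R$, and $\beta\Theta\le\eta R$. Hence

$$\mathbb Ef_y(\mathbf v)+\mathcal J\ge(1-4\eta)(1-2\eta)^2R\ge(1-8\eta)R\ge\frac R{1+\varepsilon}.\qquad∎$$

**Theorem 2.** *Let the examples satisfy (1), and let the cost be a metric with non-zero values in $[1,C]$. For every $k\ge1$ and $\varepsilon\in(0,1]$, Algorithm 1 satisfies, for all $N$ and all $\mathbf u$,*

$$\sum_{n=1}^N\mathbb E\,L(y^n,B_n)^2\le(1+\varepsilon)\Big(\Gamma\|\mathbf u\|^2+\sum_{n=1}^N\min\{h_n^k(\mathbf u),C\}^2\Big), \tag{9}$$

*where $\Gamma=O\big(\varepsilon^{-3}\log(2k/\varepsilon)\log 2C\big)$.*

*Proof.* Fix $n$, a distribution $p$ on admissible outputs, and $\xi>0$. For each $y$ choose $\mu_y$ that attains $\Phi(G_{n-1}+f_y)$ up to $\xi$. Draw $y\sim p$ and then $\mathbf v\sim\mu_y$, and let $\mu$ be the law of $\mathbf v$.

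Given $\mathbf v$, the vector $Z_t$ is independent of $y$. The chain rule therefore gives $I(\mathbf v;Z_t)=I(y;Z_t)+I(\mathbf v;Z_t\mid y)$, so that $\mathcal I(\mu)=\mathcal J+\sum_yp(y)\mathcal I(\mu_y)$. By Lemma 2,

$$\begin{aligned}\Phi(G_{n-1})&\ge\mathcal J+\mathbb Ef_y(\mathbf v)+\sum_yp(y)\Big(\mathcal I(\mu_y)-\mathbb E_{\mu_y}[G_{n-1}+f_y]\Big)\\&\ge\frac{R(p)}{1+\varepsilon}+\sum_yp(y)\,\Phi(G_{n-1}+f_y)-\xi.\end{aligned}$$

Letting $\xi\to0$, we find that $R(p)\le(1+\varepsilon)\mathbb E_pD_n(y)$ for every $p$. By the minimax theorem, the finite game in step 2 of the algorithm has value at most zero. In particular,

$$\mathbb E\,L(y^n,B_n)^2\le(1+\varepsilon)\big(\Phi(G_{n-1})-\Phi(G_n)\big).$$

The sum over $n$ telescopes, and $\Phi(G_0)-\Phi(G_N)\le G_N(\mathbf u)$ by (4). ∎

Taking $\varepsilon=1$ and using $\min\{h,C\}^2\le Ch$ puts the result in the form of (2).

**Corollary 2.** *Under the conditions of Theorem 2, Algorithm 1 with $\varepsilon=1$ satisfies*

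$$\sum_n\mathbb E\,L(y^n,B_n)^2\le O(\log2k\,\log2C)\,\|\mathbf u\|^2+2C\sum_nh_n^k(\mathbf u).$$

The guarantee for a single prediction need not be given up. For $k\ge2$, place the prediction of Corollary 1 first and let Algorithm 1 fill the other $k-1$ places. The first entry then satisfies Corollary 1, and the whole list satisfies (9) with $h_n^{k-1}$.

Symmetry and the triangle inequality were used only in Lemma 1. For an arbitrary cost with values in $\{0\}\cup[1,C]$ and at most $K\ge k$ outputs, the choice $\theta(y)^2=R/p(y)$ proves that lemma with $K$ in place of $10k$. With $m=\lceil Kk/\eta\rceil$ and $\beta=\eta/K$, the bound (9) then holds with $\Gamma=O(\varepsilon^{-3}\log(2K/\varepsilon)\log2C)$.

### 4.3. k-best perceptron

For the 0-1 cost and k-separable data there is an explicit learner with much smaller constants. It keeps a finite weighted collection of parameter vectors.

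> **Algorithm 2: branching k-best perceptron**
>
> **Input:** $k$, $\alpha\in(0,1)$, $\Lambda>0$. Start with the vector $\mathbf 0$, of weight 1.
>
> For $n=1,2,\dots$
> 1. Draw a vector in proportion to its weight, and output its $k$ highest-scoring admissible outputs (all of them if there are fewer). Receive $y^n$.
> 2. For every vector $\mathbf w$ whose list $z_1,\dots,z_k$ misses $y^n$, let $\mathbf c$ be the center of the smallest ball containing all $\mathbf F(z_j)$. Replace $\mathbf w$ by these $k+1$ vectors:
>    - $\mathbf w+\alpha(\mathbf F(y^n)-\mathbf c)$, with the weight of $\mathbf w$ times $e^{-\Lambda\alpha^2}$;
>    - $\mathbf w+2(1-\alpha)(\mathbf c-\mathbf F(z_j))$ for $j=1,\dots,k$, each with the weight of $\mathbf w$ times $e^{-2\Lambda(1-\alpha)^2}$.

**Theorem 3.** *Let the cost be 0-1, let (1) hold, and let $\mathbf u$ k-separate the examples. Suppose that $b=e^{-\Lambda\alpha^2}+ke^{-2\Lambda(1-\alpha)^2}<1$. Then Algorithm 2 satisfies*

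$$\sum_n\Pr(y^n\notin B_n)\le\frac{\Lambda}{1-b}\,\|\mathbf u\|^2.$$

*With parameters depending only on $k$, the coefficient is at most $4\ln(8k)$ for every $k$, and it is $(\frac12+o(1))\ln k$ as $k\to\infty$.*

The proof is in the Appendix.

## 5. Results and discussion

### 5.1. Optimality of the bounds

For $k=1$, separable data cost at most $\|\mathbf u\|^2$, whatever $C$ is. One might therefore suspect that the factor $\log2C$ in Theorem 2 comes only from the proof. In fact it is necessary already for $k=2$, and it multiplies $\log k$.

**Theorem 4.** *Let $k\ge2$, $C\ge1$ and $U\ge8C$. In sufficiently high dimension, for every randomized list learner there is a finite sequence of examples with Hamming cost which satisfies (1), is k-separated by a vector of norm at most $U$, and has*

$$\sum_n\mathbb E\,L(y^n,B_n)^2\ge\frac{U^2\ln(k+1)\ln(2C)}{43000}.$$

The proof is in the Appendix. Together with Theorem 2, it shows that the optimal loss on k-separable data is $\Theta(U^2\log k\,\log2C)$ in this range. Dividing the costs and $\mathbf u$ by $C$ also shows that some lower limit on the non-zero costs is needed for any finite dimension-free bound.

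Three simpler constructions settle the leading coefficients.

*The factor $1+\varepsilon$ in (9) cannot be lowered below one.* Take $K>k$ outputs with zero features and mutual distance $C$, and draw the true outputs uniformly. Every list has expected squared cost at least $(1-k/K)C^2$, while $h_n^k(\mathbf 0)=C$. Now let $K$ and $N$ grow.

*The constant $\frac12$ in Theorem 3 is exact.* Take $k+1$ outputs with features $\mathbf e_i/\sqrt2$. Draw true outputs uniformly until only one output $j$ has not appeared. The vector $-\sqrt2\,\mathbf e_j$ k-separates this block. Its expected length is $(k+1)\sum_{i=2}^{k+1}1/i$, and each example is missed with probability at least $1/(k+1)$. Repeating the block on fresh coordinates forces $\lfloor U^2/2\rfloor\sum_{i=2}^{k+1}1/i$ expected mistakes with $\|\mathbf u\|\le U$. The optimum is therefore $(\frac12+o(1))U^2\ln k$ as $k,U\to\infty$.

*The first inequality in Corollary 1 is tight for deterministic single predictions.* On example $n$ offer two outputs with features $\pm\mathbf e_n/2$ and mutual cost $C$, and declare the learner's choice wrong. For $0\le a\le C$, let $\mathbf u$ have coordinates $\pm a$ with the correct signs. Then $Q=NC^2$, $H=NC(C-a)$ and $\|\mathbf u\|\sqrt Q=NCa$, so equality holds.

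### 5.2. Comparison of bounds and running time

The gain from using $h_n^k$ can be unbounded. For $k\ge2$, take $d=1$ and $k$ wrong outputs of cost one, with $\Delta\mathbf F_n$ equal to $1,-1,0,\dots,0$. For every $\mathbf u$ their hinge losses sum to at least $k$. Bounds based on the sum, the maximum or the average of these losses thus grow linearly in $N$. In contrast, $h_n^k(1)=0$, and (9) stays constant. On data covered by the list perceptron of [11], Theorem 3 uses randomization to replace $k(k+1)$ by $(1+o(1))\ln k$, and it drops the requirement that $\mathbf u$ rank the true label first.

These gains have a computational price. Section 4.1 needs no more work than [1]. Algorithm 1, however, is defined through a supremum over distributions, and Algorithm 2 may store exponentially many vectors.

A polynomial-time version would have strong consequences. For $\|x\|\le1$, take outputs $0,\dots,k$ with the 0-1 cost, $\mathbf F(x,0)=\mathbf 0$ and $\mathbf F(x,j)=\mathbf e_j\otimes x/\sqrt2$. Suppose that positive points satisfy $\mathbf u_j^{\mathsf T}x\ge\sqrt2$ for all $j$, and negative points satisfy $\mathbf u_j^{\mathsf T}x\le-\sqrt2$ for some $j$. Label negative points by $0$ and positive points by a uniformly random $j\ge1$. Then $(\mathbf u_1,\dots,\mathbf u_k)$ k-separates the examples.

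The classifier that answers "negative" exactly when $0\in B_n$ makes, in expectation, at most $k$ times as many mistakes as the list. An efficient list learner with our bounds would thus efficiently learn intersections of $k$ halfspaces with a margin. The algorithms we know for that problem take superpolynomial time [20, 21].

## 6. Conclusion

The bound of [1] for k-best passive-aggressive updates holds with half of its leading coefficient. When the list itself is the prediction, the sum of the $k$ largest hinge losses can be replaced by the smallest of them. For metric costs and $k\ge2$, the price is a factor of order $\log k\,\log2C$ on $\|\mathbf u\|^2$, and no learner can pay less. We leave open whether the dependence on the number of outputs can also be removed for non-metric costs, and what the optimal bound is for deterministic list learners.

## Appendix

*(Proof of Theorem 3).* Suppose that the list $z_1,\dots,z_k$ of $\mathbf w$ misses $y=y^n$. Each $z_j$ scores at least as high as $y$ under $\mathbf w$, and at most $k-1$ of them violate the margin under $\mathbf u$. So for some $j$,

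$$(\mathbf u-\mathbf w)^{\mathsf T}(\mathbf F(y)-\mathbf F(z_j))\ge1.$$

By Jung's theorem, a Euclidean set of diameter at most one lies in a ball of radius $1/\sqrt2$. Moreover, the center of the smallest enclosing ball lies in the convex hull of the set. Admissibility thus gives $\|\mathbf c-\mathbf F(z_j)\|^2\le\frac12$ and $\|\mathbf F(y)-\mathbf c\|\le1$.

If $(\mathbf u-\mathbf w)^{\mathsf T}(\mathbf F(y)-\mathbf c)\ge\alpha$, the first new vector lowers the squared distance to $\mathbf u$ by at least $\alpha^2$. Otherwise $(\mathbf u-\mathbf w)^{\mathsf T}(\mathbf c-\mathbf F(z_j))\ge1-\alpha$, and the new vector with index $j$ lowers it by at least $2(1-\alpha)^2$. By induction, the collection always contains some $\mathbf w$ of weight at least

$$\exp\big(\Lambda(\|\mathbf u-\mathbf w\|^2-\|\mathbf u\|^2)\big)\ge e^{-\Lambda\|\mathbf u\|^2}.$$

Let $p_n=\Pr(y^n\notin B_n)$. Example $n$ multiplies the total weight by $1-(1-b)p_n\le e^{-(1-b)p_n}$. Hence $(1-b)\sum_np_n\le\Lambda\|\mathbf u\|^2$.

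The choice $\alpha=\frac12$, $\Lambda=2\ln(8k)$ gives $b=(8k)^{-1/2}+\frac18<\frac12$. For large $k$, take $\alpha=(\ln k)^{-1/3}$ and $\Lambda=(\ln k+\ln\ln k)/(2(1-\alpha)^2)$. Then $b\to0$ and $\Lambda=(\frac12+o(1))\ln k$. ∎

*(Proof of Theorem 4).* We build a random sequence, independent of the learner, in stages of increasing cost. Each stage forces a loss of order $U^2\log k$ and leaves enough uncertainty about $\mathbf u$ for the next stage.

*Construction.* Put

$$K=k+1,\quad r=\lfloor\sqrt K\rfloor,\quad M=128^2,\quad T_s=128^s,\quad A_s=8T_s,\quad S=\lfloor\log_{128}C\rfloor.$$

Take $\lfloor U^2/A_S^2\rfloor\ge1$ complete $M$-ary trees of height $S$. The number $n_s$ of nodes at height $s$ satisfies $U^2/2\le n_sA_s^2\le U^2$. Each leaf owns $K$ separate coordinates, and each inner node owns the coordinates of its leaves.

Every node receives a set $J\subseteq\mathbb Z_K$ of *surviving indices*, using its own independent random draws. Start with $J=\mathbb Z_K$. While $|J|\ge r+2$, draw $y$ uniformly from $\mathbb Z_K$ and remove $y-1$ and $y+1$ from $J$. This process stops almost surely, with $r\le|J|\le r+1$.

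Every node at height $s$ also receives vectors $\mathbf v_i$, $i\in\mathbb Z_K$, of norm $A_s$. At a leaf they are orthogonal. At an inner node, each $\mathbf v_i$ is a sum of $M$ terms, one from each child. The term is a vector of that child with a uniformly chosen surviving index, multiplied by a uniform sign. All these choices are independent. Call the node *good* if $|\mathbf v_i^{\mathsf T}\mathbf v_j|\le A_s^2/6$ for all $i\ne j$.

Visit the nodes in order of increasing height. At a good node, present each draw $y$ of its removal process as an example with true output $y$, output set $\mathbb Z_K$, and

$$\mathbf F(i)=\frac{\mathbf v_{i+1}-\mathbf v_{i-1}}{4A_s},\qquad L(i,j)=T_s\quad(i\ne j).$$

Other nodes produce no examples. Identifying $i$ with the constant sequence $(i,\dots,i)$ of length $T_s$ makes $L$ the Hamming cost. Condition (1) holds because $\|\mathbf F(i)\|\le\frac12$ and $T_s\le C$.

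*Separability.* Let $\mathbf u$ be the sum of one surviving vector from each root, so that $\|\mathbf u\|\le U$. By induction down the trees, the restriction of $\mathbf u$ to the coordinates of any node is $\pm\mathbf v_j$ for some $j\in J$.

Every true output $y$ at that node differs from $j-1$ and $j+1$, since $j$ survived. If the node is good, then $|\mathbf u^{\mathsf T}\mathbf F(y)|\le A_s/12$, while one of the outputs $j\pm1$ has score at most $-5A_s/24$. The margin between them is at least $A_s/8=T_s$. Thus this output and $y$ itself both have zero hinge loss. As there are $k+1$ outputs, $h_n^k(\mathbf u)=0$.

*Nodes are good with probability at least one half.* At height $s$, the variables $\mathbf v_i^{\mathsf T}\mathbf v_j/A_s^2$ with $i\ne j$ have a common law, and they are independent of the node's own set $J$. Let $\gamma_s$ have this law. Put $\omega=24\ln K$ and $\varphi_s=\mathbb E\cosh(\omega\gamma_s)$. We show by induction that $\varphi_s\le2$, starting from $\varphi_0=1$.

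The variable $\gamma_{s+1}$ is the average of $M$ independent copies of a variable $W$, each multiplied by an independent uniform sign. Here $W=1$ when the two indices chosen in a child coincide, which has probability at most $1/r$. Otherwise $W$ has the law of $\gamma_s$. Hence $\varphi_{s+1}=(\mathbb E\cosh(\omega W/M))^M$.

We use the inequalities $\cosh x-1\le x^2e^{|x|}/2$ and $\cosh(x/M)-1\le(\cosh x-1)/M^2$. Since $2r\ge\sqrt K$, $e^{\omega/M}\le K^{1/4}$ and $K^{-1/4}\ln^2K\le9$, they give

$$\ln\varphi_{s+1}\le\frac1M\Big(\frac{\omega^2e^{\omega/M}}{2r}+\varphi_s-1\Big)\le\frac{576\cdot9+1}{128^2}<\ln2.$$

This completes the induction. By Markov's inequality, $\Pr(|\gamma_s|>\frac16)\le2/\cosh(4\ln K)\le4K^{-4}$. A union bound over pairs shows that a node fails to be good with probability at most $2/K^2<\frac12$.

*The loss.* Suppose that one draw lowers $|J|$ from $a\ge3$ to $a'$. Then $a'\ge a/3$ and $\mathbb E(a-a')=2a/K$, so

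$$\mathbb E\ln(a/a')\le 3\,\mathbb E(a-a')/a=6/K.$$

Over the whole process, $\ln|J|$ falls by at least $\ln(K/(r+1))\ge\frac15\ln K$. The last inequality is direct for $K=3$, and it follows from $r+1\le\frac32\sqrt K$ for $K\ge4$. The expected number of draws at a node is therefore at least $K\ln K/30$, and this number is independent of whether the node is good.

Given the past and the current input, each true output is uniform on $k+1$ values. Each example thus has expected squared cost at least $T_s^2/K$. The nodes at height $s$ contribute at least

$$n_s\cdot\frac12\cdot\frac{K\ln K}{30}\cdot\frac{T_s^2}K\ge\frac{U^2\ln K}{7680}.$$

There are $S+1\ge\ln(2C)/\ln256$ heights, and $7680\ln256<43000$. The claimed bound therefore holds on average over the random sequence, and so it holds for some finite realization. ∎
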